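# A UNIFORM BREAKPOINT BOUND FOR NONCONVEX SEPARATED CONTINUOUS PROGRAMS WITH SUBANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-constrained separated continuous linear programs with piecewise linear data reduce to finite-dimensional problems, because only boundedly many breakpoints are needed. We show that such a bound requires neither linearity nor convexity in the state. We keep the constant matrices in the dynamics and the control constraints, and allow any closed subanalytic state constraint and any locally bounded, lower semicontinuous subanalytic holding cost. Under mild conditions on the remaining data, every feasible solution can be replaced, at no extra cost, by one with at most $N$ analytic arcs. The number $N$ is not explicit, but it is uniform over any subanalytic family of instances. For semialgebraic instances with piecewise polynomial time data, it depends only on the dimensions and on the number and degrees of the polynomials. It follows that the optimal value is a piecewise analytic function of the data. We also prove a converse. An analytic control-affine system with independent input fields and a polytope of controls is free of chattering, for all such costs and all compact subanalytic state constraints, if and only if every face of the polytope spans an involutive distribution.

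**Key words.** continuous linear programming, state constraints, number of breakpoints, chattering, subanalytic sets, fluid networks

**AMS subject classifications.** 49N60, 49J15, 90C48, 32B20

## 1. Introduction

Luo and Bertsimas [13] studied the problem

$$
\begin{aligned}
(SCSCLP)\quad \text{minimize}\quad&\int_0^T\big(c(t)'u(t)+g(t)'y(t)\big)\,dt\\
\text{s.t.}\quad&\int_0^tGu(s)\,ds+Ey(t)=a(t),\\
&Hu(t)\le b(t),\quad u(t)\ge0,\quad Fy(t)\le h(t),
\end{aligned}
$$

which models fluid networks in manufacturing and communications. They gave a finite algorithm for piecewise linear $a,c,h$ and piecewise constant $b,g$. It rests on a structural fact: the number of breakpoints that need to be considered can be bounded in advance [13, Lemma 7 and Corollary 4]. Their proof assigns distinct extreme points of finitely many polyhedra to the pieces of a solution.

That argument is unavailable when the holding cost is nonlinear, or when the admissible states form a curved or nonconvex region. This paper treats that case, which we call the *state-constrained separated continuous program*:

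$$
\begin{aligned}
(SCSCP)\quad \text{minimize}\quad&\int_0^T\big(c(t)'u(t)+f(t,y(t))\big)\,dt\\
\text{s.t.}\quad&\int_0^tGu(s)\,ds+Ey(t)=a(t),\\
&Hu(t)\le b(t),\quad u(t)\ge0,\quad (t,y(t))\in S.
\end{aligned}
$$

Here $u$ and $y$ are bounded and measurable. The constraints on $u$ alone hold almost everywhere, and the others hold for all $t$.

**Related literature.** For separated linear programs, optimal solutions with finitely many pieces were obtained by Anderson, Nash, and Perold [1], and by Pullan [15] for piecewise analytic data. Weiss [20] and Shindin and Weiss [17] describe the solutions in detail when the data are linear.

For nonlinear problems, finiteness can fail. Fuller [9] found a quadratic cost for the double integrator whose optimal control switches infinitely often. This *chattering* is stable under perturbation [11, 21], and a state constraint can also cause it [16]. Accordingly, second-order theories of state-constrained control commonly assume finitely many junction points; see Bonnans and Hermant [4]. The positive results closest to ours concern time-optimal problems without state constraints. Sussmann treated single-input systems under bracket conditions [18] and in the plane [19]. Boarotto and Sigalotti [3] proved that generic single-input systems have at most countably many singular times.

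**Objective and contributions.** We determine how far the finite structure of separated programs extends.

1. For every subanalytic family of instances of $(SCSCP)$ satisfying Assumption 1 below, one finite-dimensional family of solutions, with a bounded number of analytic arcs, is sufficient (Theorem 2). No convexity, constraint qualification, uniqueness, or boundedness of the feasible set is assumed.
2. On such a family, the optimal value is analytic on each cell of a finite partition of the parameter space, wherever it is finite (Corollary 2).
3. Among analytic control-affine systems with independent input fields and a polytope of controls, we characterize those that never chatter (Theorem 3). If the faces of the polytope span involutive distributions, the system is locally separated and the bound applies. Otherwise, an analytic cost and affine state constraints inside a ball force chattering.

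The bound comes from Ramsey's theorem and an argument by contradiction, and we give no estimate for it. Our arcs are analytic in their interiors, whereas in the linear case [15] also obtains analyticity at their ends.

As in [13], we show that a solution with too many pieces can be improved. Extreme points are replaced by the extreme rays of finitely many cones, which appear when the problem is written in logarithmic coordinates. Those coordinates come from the preparation theorem of Parusiński [14] and Lion and Rolin [12]; related parametrizations appear in [2]. The recentering in Lemma 3 is a device of Erdős–Szekeres type, as in Bukh and Matoušek [5].

**Structure of the paper.** Section 2 states the assumptions and introduces a model problem on monotone paths. Section 3 constructs the coordinates. Section 4 shows how to reconnect two points of a complicated path, and section 5 does so at a lower cost. Section 6 derives the structural results. Section 7 proves the characterization.

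## 2. Definitions and notation

*Subanalytic* always means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. Semialgebraic sets are subanalytic. So are restrictions of analytic functions to compact subanalytic subsets of their domains. A *subanalytic family* of sets or functions consists of the fibers of one subanalytic set over a finite-dimensional parameter.

We use the following standard facts [8].

- A set defined from subanalytic sets by a first-order formula is subanalytic.
- A point can be selected subanalytically from each nonempty member of a subanalytic family.
- Any finitely many subanalytic sets are unions of cells of one finite cylindrical decomposition into analytic subanalytic cells.

A vector function on an interval has *at most $N$ arcs* if the interval can be cut into at most $N$ subintervals, inside each of which every component is analytic and monotone. In a subanalytic family of functions of one variable, the number of arcs is bounded.

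We also need the **preparation theorem** [12, 14]. Let $F(z,y)$ be subanalytic, with $y$ scalar. Its domain has a finite subanalytic partition in which each piece either lies in the graph of a function of $z$, or carries a representation

$$
F(z,y)=a_0(z)\,|y-\theta(z)|^{q_0}\,V(\varphi_1,\dots,\varphi_k),\qquad \varphi_j=a_j(z)\,|y-\theta(z)|^{q_j}. \tag{1}
$$

Here $\theta$ and the $a_j$ are subanalytic, $y\ne\theta(z)$, and the $q_j$ are rational. The map $\varphi$ is bounded, and $V$ is analytic and nonzero near the closure of its image.

ASSUMPTION 1.

a) $S$ is closed and subanalytic, and $f:S\to\mathbb R$ is subanalytic, lower semicontinuous, and bounded on bounded sets.

b) $a$ is continuous and subanalytic.

c) $c$ is subanalytic and piecewise Lipschitz.

d) $b$ is bounded, and $B(t)=\int_0^tb(s)\,ds$ is subanalytic.

In a *subanalytic family of instances*, all of $T,G,E,H,a,B,c,f,S$ may depend subanalytically on the parameter.

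Most of the work concerns a model problem. Let $X\subset\mathbb R^n$ and $f:X\to\mathbb R$. A *path* in $X$ is a map $x:[t_0,t_1]\to X$ whose coordinates are nondecreasing and satisfy $\mathbf 1'x(t)=t$. Paths are 1-Lipschitz. The *profile* of a path is $w(t)=f(x(t))$, and its *cost* is $\int w\,dt$.

A path is *undominated* if no path with the same endpoints has a profile that is nowhere larger and is smaller on a set of positive measure. For bounded $f$, a path of minimum cost between its endpoints is undominated.

In sections 3–5 and 7, the letters $c$ and $C$ denote positive constants whose values may change.

## 3. Logarithmic coordinates

Call a collection of $C^1$ functions on $\mathbb R^d$ *almost piecewise linear* (APL) if there are a finite set $\mathcal L$ of linear forms, an integer $m$, and constants $C_R$, $R\ge0$, with the following property.

Each function $F$ in the collection has affine functions $\lambda_1,\dots,\lambda_m$, called its *walls*, whose linear parts $d\lambda_l$ lie in $\mathcal L$. Change the signs of the walls in any way for which the polyhedron $\Sigma=\{\lambda_l\le0\text{ for all }l\}$ is nonempty. Then there is a *slope* $A\in\mathcal L$ such that

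$$
|dF_\zeta(h)-A(h)|\le C_R\sum_{l}e^{\lambda_l(\zeta)}\,|d\lambda_l(h)| \tag{2}
$$

for all $h\in\mathbb R^d$, all $R\ge0$, and all $\zeta$ in $\Sigma^R=\{\lambda_l\le R\text{ for all }l\}$.

Adding walls preserves (2). The functions of an APL collection have a common Lipschitz constant. Integrating (2) along a segment shows that $F-A$ has oscillation at most $mC_Re^R$ on $\Sigma^R$.

LEMMA 1. *Let $F,F_1,\dots,F_k$ range over APL collections. Then the following collections are APL:*

(a) *a fixed linear combination of $F_1,\dots,F_k$;*

(b) *$\log(1+e^F)$;*

(c) *any $C^1$ functions $F_0$ with $|dF_0(h)|\le C\sum_je^{F_j}|dF_j(h)|$ for all $h$, provided that $F_1,\dots,F_k\le C$.*

*Proof.* For (a), combine the lists of walls.

For each polyhedron $\Sigma$ of $F$, let $\lambda_\Sigma$ be an affine function whose linear part is the slope on $\Sigma$ and which agrees with $F$ at a point of $\Sigma$. Then $F-\lambda_\Sigma$ is uniformly bounded on $\Sigma^R$. Add all the $\lambda_\Sigma$ to the walls. Each new polyhedron is cut out of an old one, $\Sigma$, and has either $\lambda_\Sigma\le0$ or $-\lambda_\Sigma\le0$ among its inequalities.

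In the first case, $e^F|dF(h)|$ is bounded by an expression like the right side of (2). Hence $\log(1+e^F)$ satisfies (2) with slope zero. In the second case, the same bound holds for $e^{-F}|dF(h)|$, and we use
$$\log(1+e^F)=F+\log(1+e^{-F}).$$
This proves (b).

If $F\le C$, then $e^F\le e^{2C}e^{-F}$, so the bound on $e^F|dF(h)|$ holds in both cases. Applying this to each $F_j$ proves (c), with slope zero. □

Consider a cylindrical cell in $\mathbb R^k\times\mathbb R^n$ whose fibers over the parameter space $\mathbb R^k$ are bounded. Each of the last $n$ variables, say $y$, either is a function of the preceding variables or ranges between two such functions, $g_-<y<g_+$. For each variable of the second kind, put

$$
\zeta=\log\frac{y-g_-}{g_+-y}.
$$

These *logarithmic coordinates* identify every nonempty fiber homeomorphically with a whole space $\mathbb R^d$.

LEMMA 2. *Given finitely many subanalytic functions on $\mathbb R^k\times\mathbb R^n$, there is an analytic cylindrical decomposition such that each given function $F$ has constant sign on each cell. Moreover, if a cell has bounded fibers and $F\neq0$ on it, then the restrictions of $\log|F|$ to its fibers form an APL collection in logarithmic coordinates.*

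*Proof.* We use induction on $n$. The case $n=0$ is immediate.

Prepare each function with respect to the last variable $y$. Take an analytic decomposition compatible with all the pieces and with the signs of the functions. Form a list of functions of the remaining variables $z$, extended by zero where necessary:

- the indicator functions of the base cells;
- $F(z,g(z))$, for each cell of the form $y=g(z)$;
- the coefficients $a_j$ in (1) and the differences $g_\pm-\theta$, for each cell $g_-<y<g_+$ with finite $g_\pm$.

Apply the induction hypothesis to this list, and restrict the cells to the new base cells.

On a cell $y=g(z)$, the claim is the induction hypothesis. On a cell $g_-<y<g_+$, we have $\theta\le g_-$ throughout or $\theta\ge g_+$ throughout. Therefore

$$
|y-\theta|=\frac{|g_--\theta|+|g_+-\theta|\,e^{\zeta}}{1+e^{\zeta}}.
$$

By Lemma 1(a) and (b), $\log|y-\theta|$ is APL. So is $\log|\varphi_j|$ for each $\varphi_j$ that is not identically zero, and these logarithms are uniformly bounded above. The gradient of $\log|V|$ is bounded on the image of $\varphi$, so $\log|V(\varphi)|$ is APL by Lemma 1(c). The claim now follows from (1). □

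## 4. Rounds and bridges

Fix a subanalytic family of bounded sets $X_p\subset\mathbb R^n$ and bounded functions $f_p:X_p\to\mathbb R$. The bounds may depend on $p$.

Write $x_0=t$, and introduce further parameters $\bar x=(\bar x_0,\dots,\bar x_n)$. Apply Lemma 2 with parameters $(p,\bar x)$ and with the variables in the order $t,w,x_1,\dots,x_n$. The given functions are $x_i-\bar x_i$, for $0\le i\le n$, and the indicator function of

$$
Z=\{x\in X_p,\ t=\mathbf 1'x,\ w=f_p(x)\}.
$$

For fixed parameters, the decomposition cuts the $t$-axis into boundedly many points and open intervals. Over each interval, it cuts the $(t,w)$-plane into graphs of analytic functions and the *bands* between them. We call these functions, taken over all parameter values, the *critical curves*. They form a subanalytic family.

An open time interval is *irregular* for a path if the profile does not coincide on it with any one critical curve.

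PROPOSITION 1. *There is an $N$, independent of $p$, such that no undominated path in $X_p$ with a lower semicontinuous profile has $N$ disjoint irregular intervals.*

The proof occupies this section and the next. Suppose that for every $\nu$ there are a parameter and such a path with $\nu$ disjoint irregular intervals. We suppress the index $\nu$. Limits and the symbols $O,o$ refer to $\nu\to\infty$, and constants do not depend on $\nu$. We pass to subsequences freely. In particular, any choice among boundedly many alternatives is taken to be the same for all $\nu$.

### 4.1. Dividing a path into rounds

LEMMA 3. *We can choose $\bar x$, an index set $I\ni0$, and consecutive closed time intervals, called rounds, such that the number of rounds tends to infinity and the following hold.*

(a) *Every round contains an irregular interval.*

(b) *For $i\notin I$, we have $x_i=\bar x_i$ throughout the rounds. For $i\in I$, the difference $x_i-\bar x_i$ has a constant nonzero sign, and the least increase over a round of*
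$$\xi_i=\operatorname{sgn}(x_i-\bar x_i)\log|x_i-\bar x_i|$$
*tends to infinity.*

(c) *The rounds lie in one open interval of the decomposition. Over it there is a graph or band $D$ that the profile meets in every round and never goes below.*

*Proof.* Choose times that separate the irregular intervals. By Ramsey's theorem, we can keep a number of them tending to infinity with two properties. First, each coordinate is constant or strictly increasing along them. Second, for each $i$, the inequality
$$x_i(t')-x_i(t)\le x_i(t'')-x_i(t')$$
holds for all retained triples $t<t'<t''$ or for none.

For a constant coordinate, let $\bar x_i$ be its value. For an increasing coordinate, let $\bar x_i$ be its first value if the inequality holds, and its last value otherwise. Discard the first and last times. Now $\xi_i$ increases by at least $\log2$ from each time to the next. Thinning the times gives (b).

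Boundedly many points divide the $t$-axis, so an unbounded number of consecutive times lie in one open interval. Color each pair of them by the lowest graph or band that the profile meets between them. Ramsey's theorem gives (c). □

These properties survive merging consecutive rounds and discarding rounds at either end.

Let $\tau$ be the logarithmic coordinate of $t$. Since $\bar x_0$ lies outside the open interval in (c), we have $|d\xi_0/d\tau|\le1$. Thus the $\tau$-lengths of the rounds tend to infinity.

Consider a cell of $Z$ that the path meets during the rounds. Call a curve in its fiber *monotone* if every $\xi_i$, $i\in I$, is nondecreasing along it. The coordinates outside $I$ are constant on the fiber. Hence a monotone curve, parametrized by $t$, is a path in $X_p$.

### 4.2. Reconnecting two points

For each cell, take a common list of walls for the $\xi_i$ and a common set $\mathcal L$. Enlarge $\mathcal L$ so that it contains the coordinate forms and is invariant under negation and under the reflection $\tau\mapsto-\tau$. Let $\Lambda$ be a common Lipschitz constant of the $\xi_i$.

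By a *cone* we mean a set $\{h:\phi(h)\ge0\text{ for all }\phi\in\mathcal L'\}$, where $\mathcal L'\subset\mathcal L$ contains at least one of each pair $\pm\phi$. There are finitely many cones, and they are pointed. For each cone, fix generators $r_k$ of its extreme rays, which we simply call its *rays*. Also fix a positive multiple $v$ of $\sum_kr_k$, so large that every form in $\mathcal L$ that is positive at $v$ is at least $\Lambda+2$ there. All these objects depend only on the family.

Suppose that $n_0$ points of the path have been selected, any two separated by a full round. Let $n_0$ be a sufficiently large constant, depending only on the family. After passing to a subsequence, Ramsey's theorem gives five of them, $\zeta^1,\dots,\zeta^5$ in time order, with the following properties.

- **(R1)** They lie in one cell and in one polyhedron $\Sigma=\{\lambda_l\le0\}$.
- **(R2)** For each $\phi\in\mathcal L$, the numbers $\phi(\zeta^{j+1}-\zeta^j)$ are all bounded, all tend to $+\infty$, or all tend to $-\infty$. We call $\phi$ *still* in the first case and *moving* otherwise.
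- **(R3)** For each $\phi\in\mathcal L$, the numbers $|\phi(\zeta^{j+1}-\zeta^j)|$ are monotone in $j$.
- **(R4)** If $\phi,\phi'\in\mathcal L$ and $\phi'$ is moving, then the ratio $|\phi(\zeta^{j+1}-\zeta^j)|/|\phi'(\zeta^{j+1}-\zeta^j)|$ either tends to zero for all $j$ or is bounded away from zero for all $j$.

Let $K$ be the cone defined by the forms whose increments in (R2) are bounded below, and let $r_k$ and $v$ be its associated vectors. Still forms vanish on $K$, and every form in $\mathcal L$ has one sign on $K$. Put $\mu_l=e^{\lambda_l}$.

LEMMA 4. *Let $\zeta'=\zeta^2+O(1)$ and $\zeta''=\zeta^4+O(1)$. There are coefficients $\alpha_k\to\infty$ with*
$$\zeta''-\zeta'=\sum_k\alpha_kr_k+O(1)$$
*and the following property. Let $\gamma$ be a polygonal curve starting at $\zeta'$, and let $\tilde\gamma$ be one ending at $\zeta''$. Suppose that their directions lie in $K$ and their displacements add up to $\sum_k\alpha_kr_k$. Put*

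$$
\varepsilon=\sum_l|\mu_l(\gamma)-\mu_l(\zeta')|,\qquad \tilde\varepsilon=\sum_l|\mu_l(\tilde\gamma)-\mu_l(\zeta'')|.
$$

*Then, for a suitable constant $C$, the curve $\gamma+C\varepsilon v$, a segment of bounded length, and the curve $\tilde\gamma-C\tilde\varepsilon v$ together form a monotone curve from $\zeta'$ to $\zeta''$. The functions $\varepsilon,\tilde\varepsilon$ and their derivatives with respect to arc length are uniformly $o(1)$. Also, for $i\in I$,*

$$
d\xi_i(v)\ge\Lambda+1\quad\text{within any bounded distance of }\gamma\text{ and }\tilde\gamma. \tag{3}
$$

We call this curve a *bridge*, and its middle segment the *junction*.

*Proof.* Subtract a bounded vector from $\zeta''-\zeta'$ so that all still forms vanish on it. The result, minus any fixed multiple of $\sum_kr_k$, lies in $K$ for large $\nu$. Hence

$$
\zeta''-\zeta'=\sum_k\alpha_kr_k+Mv+h,
$$

where $\alpha_k\to\infty$, $M$ is constant, and $\|h\|\le M-1$.

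Each wall is monotone along $\gamma$ and $\tilde\gamma$. A still wall is constant along each of them and bounded above. A moving wall stays within $O(1)$ of the interval between its values at $\zeta^2$ and $\zeta^4$. Both values tend to $-\infty$, since the wall is nonpositive at $\zeta^1$ and $\zeta^5$. Thus all the points concerned lie in a fixed $\Sigma^R$, and $\mu_l=o(1)$ there for each moving wall. Moreover,
$$\dot\varepsilon=\sum_l\mu_l(\gamma)\,|d\lambda_l(\dot\gamma)|.$$
This gives the assertions about $\varepsilon$, and those about $\tilde\varepsilon$ follow in the same way.

Let $A_i$ be the slope of $\xi_i$ on $\Sigma$. Since $\xi_i-A_i$ has bounded oscillation there, Lemma 3(b) gives $A_i(\zeta^4-\zeta^2)\to\infty$. So $A_i$ is nonnegative on $K$ and does not vanish on all of it. Hence $A_i(v)\ge\Lambda+2$, and (2) gives (3).

The shift by $C\varepsilon v$ changes each $\mu_l$ by a factor $1+o(1)$. By (2) and (3), the derivative of $\xi_i$ along $\gamma+C\varepsilon v$ is therefore at least
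$$A_i(\dot\gamma)-2C_R\dot\varepsilon+C\dot\varepsilon.$$
This is nonnegative for $C=2C_R$. The same argument applies to $\tilde\gamma$. Finally, the junction has displacement $(M-o(1))v+h$, so it is monotone by (3). □

We can now dispose of the case in which $D$ is the graph of a critical curve $\omega$. Select points of the path over $D$ in alternate rounds, and take a bridge from $\zeta^2$ to $\zeta^4$. Its profile is $\omega\le w$. Since the path is undominated, $w=\omega$ almost everywhere between these two points. By lower semicontinuity, equality holds everywhere between them. This contradicts Lemma 3(a).

## 5. Improving a path with many rounds

It remains to treat the case in which $D$ is a band. Let $\eta$ be the logarithmic coordinate of $w$ in $D$. Then $(\tau,\eta)$ are the first two logarithmic coordinates of every cell over $D$.

Write the profile as $\eta=g(\tau)$, with $g=+\infty$ where the profile lies above $D$. The function $g$ is lower semicontinuous, never equals $-\infty$, and is finite somewhere in each round. For a function $B$ on the plane, write $B[\tau]=B(\tau,g(\tau))$, taking the limiting value when $g(\tau)=+\infty$. We shall build a bridge that lies strictly below $g$.

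### 5.1. Choosing the endpoints

Let $Q$ be the finite set of ratios $\eta(r)/\tau(r)$, where $r$ ranges over the rays with $\tau(r)\ne0$ of all cones of cells over bands. Choose $\delta>0$ so that $Q\subset(-1/\delta,1/\delta)$ and

$$
\delta\,|\tau(v)|<1\quad\text{for every cone}. \tag{4}
$$

Choose a finite symmetric grid in $[-1/\delta,1/\delta]$ that contains both endpoints and $Q$. We require its gaps to be at most $\delta$, and no two adjacent grid points to be both in $Q$.

Reversing time replaces $\tau$ by $-\tau$ and $\xi_i$ by $-\xi_i$. It preserves $\mathcal L$, $Q$, and the grid. Monotone curves, traversed backward, remain monotone. We may therefore reverse time freely.

LEMMA 5. *After possibly reversing time and discarding rounds at the ends, there are linear coordinates $(\sigma,\psi)$ on the plane, a constant $\kappa\in(0,\delta]$, a uniformly bounded nondecreasing function $\chi$, and values $s_1<\dots<s_{n_0}$ of $\tau$, with the following properties. The $s_j$ are separated by full rounds, and $g(s_j)<\infty$. With*

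$$
B^-=\psi-\chi(\sigma),\qquad B^+=\psi-\kappa\sigma,
$$

*we have:*

(a) *Either $(\sigma,\psi)=(\tau,\eta-\rho\tau)$ for a constant $\rho$, or $(\sigma,\psi)=(-\eta,\tau)$. Every ray $r$ with $\tau(r)\ge0$ and $\psi(r)>0$ has $B^+(r)>0$.*

(b) *$B^-[\tau]\ge B^-[s_j]$ for $\tau\ge s_j$, and $B^+[\tau]\ge B^+[s_j]$ for $\tau\le s_j$.*

(c) *$\sigma[s_{j+1}]-\sigma[s_j]\to\infty$.*

(d) *One of two alternatives holds. In the flat alternative, $\chi=0$ and $0\le\psi[s_k]-\psi[s_j]\le1$ for $j<k$. In the rising alternative, $\psi[s_{j+1}]-\psi[s_j]\to\infty$, and between $\sigma[s_j]$ and $\sigma[s_{j+1}]$ there is a number $\sigma^*$ such that*

$$
\chi'(\sigma)\ge\frac{c}{1+(\sigma-\sigma^*)^2}\quad\text{for all }\sigma. \tag{5}
$$

*Proof.* For each grid point $\rho$ and each triple of round boundaries, compare the minima of $g-\rho\tau$ on the two intervals that the triple determines. By Ramsey's theorem, we can merge rounds so that, for each $\rho$, the minima over successive rounds are monotone. Call $\rho$ *low* if they are nondecreasing and *high* if they are nonincreasing.

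If $-1/\delta$ is high, take $(\sigma,\psi)=(-\eta,\tau)$ and $\kappa=\delta$. We call this the *vertical* case. If $1/\delta$ is low, time reversal gives the vertical case.

Otherwise there are adjacent grid points $\rho<\rho'$ with $\rho$ low and $\rho'$ high. Reversing time if necessary, we have $\rho'\notin Q$. Take $(\sigma,\psi)=(\tau,\eta-\rho\tau)$ and $\kappa=\rho'-\rho$.

Part (a) holds because every element of $Q$ exceeds $-1/\delta$ in the vertical case, and because $Q\cap(\rho,\rho']$ is empty in the other case. In both cases, the round minima of $B^+[\tau]$ are nonincreasing, and the round minima $m_k$ of $\psi[\tau]$ are nondecreasing.

If some $3n_0$ consecutive $m_k$ differ by at most 1, keep only those rounds. This will be the flat alternative. Otherwise, merge the rounds into $3n_0$ blocks of equally many rounds, discarding any remainder. Then $m_{k+1}-m_k\to\infty$, and this will be the rising alternative. The vertical case is always rising.

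Let $s_j^*$ minimize $B^+[\tau]$ on round $3j-2$. Put $\chi=0$ in the flat alternative, and otherwise put

$$
\chi(\sigma)=\frac{\kappa}{n_0}\sum_{j=1}^{n_0}\arctan\big(\sigma-\sigma[s_j^*]\big).
$$

Let $s_j$ be the earliest minimizer of $B^-[\tau]$ over $\tau\ge s_j^*$. In either alternative, $s_j$ lies in round $3j-2$ or $3j-1$, and
$$m_{3j-2}\le\psi[s_j]\le m_{3j-1}+\operatorname{osc}\chi.$$
This proves the first half of (b) and the statements about $\psi$ in (d).

For $s_j^*\le\tau\le s_j$, we have $\sigma[\tau]\le\sigma[s_j]$. This is trivial when $\sigma=\tau$. In the vertical case, it follows from $B^-[\tau]\ge B^-[s_j]$, because $\chi$ is strictly increasing. In both cases, comparison with $s_j^*$ shows that $g(s_j)$ is finite.

Since $B^+-B^-=\chi(\sigma)-\kappa\sigma$ is nonincreasing in $\sigma$, we obtain $B^+[\tau]\ge B^+[s_j]$ on $[s_j^*,s_j]$. For earlier $\tau$, we have $B^+[\tau]\ge B^+[s_j^*]\ge B^+[s_j]$. This proves (b).

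Finally, $\sigma[s_{j+1}^*]-\sigma[s_j]\to\infty$. This is again trivial when $\sigma=\tau$. In the vertical case, the inequality $B^+[s_j]\ge B^+[s^*_{j+1}]$ bounds this difference below by $(s_{j+1}^*-s_j)/\kappa$. Thus (c) holds, and (5) holds with $\sigma^*=\sigma[s_{j+1}^*]$. □

### 5.2. A bridge below the profile

Among the points of the path at $s_1,\dots,s_{n_0}$, choose five satisfying (R1)–(R4). Write $\sigma_j=\sigma(\zeta^j)$ and $\psi_j=\psi(\zeta^j)$. Both $\tau$ and $\sigma$ belong to $\mathcal L$, are moving, and are nonnegative on $K$.

The functions $B^\pm$ are nondecreasing in $\eta$. By Lemma 5(b), a point $\zeta$ with $\tau(\zeta^2)\le\tau(\zeta)\le\tau(\zeta^4)$ therefore lies strictly below the profile if any one of the following holds:

$$B^-(\zeta)<B^-(\zeta^2), \tag{6}$$
$$B^+(\zeta)<B^+(\zeta^4), \tag{7}$$
$$\psi(\zeta)<\psi_3\quad\text{and}\quad\sigma(\zeta)\ge\sigma_3. \tag{8}$$

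For (8), note that both $B^-$ and $B^+$ are then smaller at $\zeta$ than at $\zeta^3$.

LEMMA 6. *For large $\nu$, there is a monotone curve from $\zeta^2$ to $\zeta^4$ on which every point other than the endpoints satisfies (6), (7), or (8).*

*Proof.* We distinguish three cases according to the sign of $\psi$ on $K$.

*Case 1: $\psi$ vanishes on $K$.* Then $\psi_4-\psi_2$ is bounded, so the flat alternative holds and $\sigma=\tau$. Let $e_\eta$ be the unit vector in the $\eta$ direction, and put

$$
\zeta'=\zeta^2+v-e_\eta,\qquad \zeta''=\zeta^4-(1+\psi_4-\psi_2)(v+e_\eta).
$$

The segments from $\zeta^2$ to $\zeta'$ and from $\zeta''$ to $\zeta^4$ are monotone by (3). The first satisfies (6). The second satisfies (7), since $B^+(v+e_\eta)=1-\kappa\tau(v)>0$ by (4). On a bridge from $\zeta'$ to $\zeta''$, we have $\psi=\psi_2-1$ throughout, so (6) holds.

In the other two cases, we take $\zeta'=\zeta^2$ and $\zeta''=\zeta^4$. We let $\tilde\gamma$ consist of the segments $\alpha_kr_k$ with $\psi(r_k)>0$. On the corresponding part of the bridge, the directions are $r_k+o(1)$. Hence (7) holds there by Lemma 5(a). It remains to choose $\gamma$ and to check the junction.

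*Case 2: some ray has $\psi(r_k)<0$.* Let $\gamma$ traverse first the segments with $\psi(r_k)<0$, and then those with $\psi(r_k)=0$. On the first portion of the bridge, $\psi$ strictly decreases and $\sigma$ does not decrease, so (6) holds. The total decrease of $\psi$ tends to infinity. From there to the end of the junction, $\psi$ changes by $O(1)$. Since $\chi$ is bounded, (6) continues to hold.

*Case 3: $\psi\ge0$ on $K$, and some ray has $\psi(r_k)>0$.* Now $\psi_4-\psi_2\to\infty$, so the rising alternative holds. The correction $C\varepsilon v$ raises $\psi$, and we must keep this rise below the increase of $\chi$. Put

$$
W=\sum_{\psi(r_k)>0}\alpha_k,\qquad \Theta=\sigma_4-\sigma_3,\qquad s_0=\theta\,(W+\Theta),
$$

where the constant $\theta>0$ is chosen below. All three quantities tend to infinity. Let $J$ be the set of $k$ with $\psi(r_k)=0$ and $\sigma(r_k)>0$.

The first stage of $\gamma$ is

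$$
\gamma=\zeta^2+\sum_{k\in J}(\alpha_k-s)^+\,r_k,
$$

as the level $s$ decreases from $\max_{k\in J}\alpha_k$ to $s_0$. This stage is void if no such $\alpha_k$ exceeds $s_0$. Along it, $\psi$ is constant and $d\gamma/d\sigma$ is bounded. Also $W$, $\Theta$, and $|\sigma_4-\sigma(\gamma)|$ are $O(s)$.

Write $T_1=\sigma_2-\sigma_1$ and $\sigma=\sigma(\gamma)$. Apply (5) once with $\sigma^*\in[\sigma_3,\sigma_4]$ and once with $\sigma^*\in[\sigma_1,\sigma_2]$. This gives

$$
\chi'(\sigma)\ge\frac c{s^2},\qquad \chi(\sigma)-\chi(\sigma_2)\ge\frac{c\,\min(1,\sigma-\sigma_2)}{T_1^2}. \tag{9}
$$

We estimate the contribution of a moving wall $\lambda$ to $\varepsilon$. Put $d_j=|\lambda(\zeta^{j+1})-\lambda(\zeta^j)|$. If $\lambda$ is changing at level $s$, then $d\lambda(r_k)\ne0$ for some $k\in J$ with $\alpha_k\ge s$. By (R4), there are three possibilities.

(i) *The wall is nondecreasing on $K$.* While it changes, the displacement still to be made includes $s\,r_k$. Since $\lambda(\zeta^4)\le0$, we have $\lambda(\gamma)\le-cs$.

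(ii) *The wall is nonincreasing on $K$, and $d_j/(\sigma_{j+1}-\sigma_j)\to0$.* While it changes, we have $d_2+d_3\ge cs$ and $d_3=o(\Theta)=o(s)$. Hence $d_2>d_3$, and (R3) gives $d_1\ge d_2\ge cs$. Since $\lambda(\zeta^1)\le0$, we obtain $\lambda(\gamma)\le-d_1\le-cs$.

(iii) *The wall is nonincreasing on $K$, and these ratios are bounded away from zero.* Then $\lambda(\gamma)\le-d_1\le-cT_1$ throughout.

A wall of type (i) or (ii) contributes at most $Ce^{-cs}$ to $d\varepsilon/d\sigma$. A wall of type (iii) contributes at most $Ce^{-cT_1}\min(1,\sigma-\sigma_2)$ to $\varepsilon$. Since $s\ge s_0\to\infty$ and $T_1\to\infty$, comparison with (9) gives
$$\varepsilon=o\big(\chi(\sigma)-\chi(\sigma_2)\big)$$
uniformly on the first stage. As $\sigma(v)\ge0$, it follows that

$$
B^-(\gamma+C\varepsilon v)-B^-(\zeta^2)\le C\varepsilon\,\psi(v)-\big(\chi(\sigma)-\chi(\sigma_2)\big)<0
$$

after the initial point. Thus (6) holds on the first stage.

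The second stage of $\gamma$ traverses what is left of the segments with $\psi(r_k)=0$. On this part of the bridge and on the junction, we have $\psi=\psi_2+O(1)<\psi_3$, and

$$
\sigma_4-\sigma\le C_1(s_0+W)+O(1),\qquad B^+(\zeta^4)-B^+\ge c_1W-C_1s_0-O(1).
$$

The constants $c_1$ and $C_1$ do not depend on $\theta$. If $W\le\Theta/(4C_1)$, then for small $\theta$ the first estimate gives $\sigma\ge\sigma_3$, so (8) holds. Otherwise $s_0\le\theta(1+4C_1)W$, and for small $\theta$ the second estimate gives (7). □

Substituting the curve of Lemma 6 into the path strictly lowers the profile on an open interval and leaves it unchanged elsewhere. This is impossible for an undominated path. Proposition 1 is proved. □

## 6. Structural results

LEMMA 7. *For a family $(X_p,f_p)$ as in section 4, the lower semicontinuous profiles of undominated paths all belong to one subanalytic family of functions.*

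*Proof.* Given a critical curve restricted to an open interval, form the union of all critical curves that extend this restriction. By analyticity, the union is a function. These functions form a subanalytic family $\Omega$.

Consider such a path on $[t_0,t_1]$, and put $b_0=t_0$. Given $b_k$, let $b_{k+1}$ be the infimum of the right endpoints of the irregular intervals whose left endpoints exceed $b_k$. If there are no such intervals, put $b_{k+1}=t_1$ and stop.

The process stops within $N$ steps. Otherwise, choosing intervals backward from step $N$ would give $N$ disjoint irregular intervals, contrary to Proposition 1.

No interval with closure in $(b_k,b_{k+1})$ is irregular. Hence on $(b_k,b_{k+1})$ the profile is a restriction of a member of $\Omega$. The profile is thus specified by at most $N$ members of $\Omega$, the points $b_k$, and its values at those points. □

THEOREM 1. *Let $(X_p,f_p)$ be a subanalytic family in which $X_p$ is compact and $f_p$ is bounded and lower semicontinuous. There is a subanalytic family of paths that contains, for every $p$ and every two points joined by a path in $X_p$, a path of minimum cost between them.*

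*Proof.* The paths with the given endpoints form a compact set in the uniform topology. The cost is lower semicontinuous by Fatou's lemma. Choose a path $x$ that lexicographically minimizes

$$
\Big(\int f_p(x)\,dt,\ \int x_1\,dt,\ \dots,\ \int x_n\,dt\Big).
$$

By Lemma 7, its profile $w$ belongs to a fixed subanalytic family. Hence so does the set

$$
X^1=\{z\in X_p:\ t_0\le\mathbf 1'z\le t_1,\ f_p(z)=w(\mathbf 1'z)\}.
$$

Every path in $X^1$ with the given endpoints has minimum cost. Therefore $x$ is undominated in $X^1$ for the function $z\mapsto z_1$. Lemma 7 does not require closed sets, so $x_1(\cdot)$ belongs to a fixed subanalytic family. Now add the condition $z_1=x_1(\mathbf 1'z)$ to $X^1$, and repeat the argument for $x_2,\dots,x_n$. □

We can now state the main result.

THEOREM 2. *For every subanalytic family of instances of $(SCSCP)$ satisfying Assumption 1, there are an integer $N$ and a subanalytic family of solutions, each with at most $N$ arcs, with the following property. Every feasible solution of any of the instances can be replaced by a feasible member of this family with no larger cost and the same value of $\int_0^Tu\,dt$. In particular, every instance that has an optimal solution has one with at most $N$ arcs.*

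*Proof.* Let $(u,y)$ be feasible, and put $U(t)=\int_0^tu\,ds$. Cut $[0,T]$ into boundedly many closed intervals such that $c$ extends from the interior of each as a $C^1$ function. We work on one of them and keep the values of $U$ at its ends fixed. Up to a constant, the term $\int c'u$ then equals $-\int\dot c\,'U$.

For a new parameter $M>0$, put

$$
x(t,U)=\frac1M\Big(U,\ \ B(t)-HU,\ \ Mt-\mathbf 1'U-\mathbf 1'\big(B(t)-HU\big)\Big)
$$

and

$$
Y(t,U)=\{y:\ \|y\|\le M,\ (t,y)\in S,\ GU+Ey=a(t)\}.
$$

The point $x(t,U)$ determines $(t,U)$, and its coordinates add up to $t$. Let $X$ consist of these points for which $t$ lies in the chosen interval, $\|U\|\le M$, and $Y(t,U)$ is nonempty. Give such a point the cost rate

$$
\min_{y\in Y(t,U)}f(t,y)-\dot c(t)'U.
$$

The set $X$ is compact, and this function is bounded and lower semicontinuous. Both vary in a subanalytic family whose parameters include $M$ and the interval.

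For large $M$, the given solution defines a path in $X$ of no larger cost. Conversely, a path in $X$ gives a Lipschitz function $U$ with $\dot U\ge0$ and $H\dot U\le b$ almost everywhere. A subanalytic selection of a minimizing $y\in Y(t,U)$ then gives a feasible solution with the cost of the path.

Apply Theorem 1 on each interval and concatenate. The resulting triples $(U,u,y)$ lie in one subanalytic family, so the number of arcs is bounded. □

COROLLARY 1. *Suppose that Assumption 1 holds, that $a,b,c$ are piecewise polynomial, and that $f$ and $S$ are semialgebraic. Then $N$ can be chosen to depend only on the dimensions, the number of pieces, and the number and degrees of the defining polynomials.*

*Proof.* With these quantities fixed, the instances form finitely many semialgebraic families, parametrized by their coefficients and breakpoints. □

For example, consider a multiclass fluid network with a polynomial holding cost. The number of arcs needed is bounded in terms of the size of the network and the degree of the cost. The bound does not depend on the rates, the initial buffer levels, or the horizon.

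COROLLARY 2. *In the setting of Theorem 2, the parameter set has a finite partition into analytic cells on each of which the optimal value is analytic, identically $+\infty$, or identically $-\infty$. The optimal value need not be attained.*

*Proof.* Feasibility of a member $(U,u,y)$ of the family for a given instance is a first-order condition on their parameters. By Comte, Lion, and Rolin [6], a convergent parametric integral of a subanalytic function is a polynomial in subanalytic functions and their logarithms. Hence the cost of a feasible member is definable in $\mathbb R_{\rm an,exp}$. By Theorem 2, the optimal value is the infimum of these costs, so it is definable too. The structure $\mathbb R_{\rm an,exp}$ has analytic cell decomposition [7]. □

## 7. The systems that never chatter

We now ask which dynamics have the property just proved. Consider

$$
\dot y=F_0(t,y)+\sum_{j=1}^mu_jF_j(t,y),\qquad u\in\mathcal U. \tag{10}
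$$

Here $\mathcal U\subset\mathbb R^m$ is a polytope with nonempty interior. The fields $F_j$ are analytic on an open set $\mathcal O\subset\mathbb R\times\mathbb R^n$, and $F_1,\dots,F_m$ are linearly independent at each point. Put

$$
Y_u=\sum_ju_jF_j,\qquad Z_u=\partial_t+F_0+Y_u.
$$

For each nonempty face $\Phi$ of $\mathcal U$, including $\mathcal U$ itself, let $\mathcal D_\Phi=\operatorname{span}\{Z_u:u\in\Phi\}$. This distribution has constant rank $\dim\Phi+1$. It is *involutive* if its sections are closed under Lie brackets.

Given $S\subset\mathcal O$ and $f:S\to\mathbb R$, we minimize $\int f(t,y(t))\,dt$ over the trajectories that stay in $S$ and join two given points of $S$.

THEOREM 3. (a) *Suppose that every $\mathcal D_\Phi$ is involutive. Let $S$ be compact and subanalytic, and let $f$ be bounded, lower semicontinuous, and subanalytic. Then there is an $N$ such that any two points joined by a trajectory in $S$ are joined by an optimal trajectory whose control has at most $N$ arcs.*

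(b) *Suppose that some $\mathcal D_\Phi$ is not involutive. Then there are a set $S$, which is the intersection of a closed ball with an affine subspace, an analytic function $f$, and two points of $S$ with the following property. Optimal trajectories between these points exist, and every optimal control fails to have a left limit at some time. In particular, no optimal control has finitely many arcs.*

*Proof of* (a). We first work near one point. Frobenius's theorem gives analytic functions $\phi=(\phi_1,\dots,\phi_{n-m})$ whose differentials have common kernel $\mathcal D_{\mathcal U}$.

Write $\mathcal U=\{u:\ell_i(u)\ge0\}$, with one affine inequality for each facet. The distribution of facet $i$ has an analytic first integral $x_i$ whose differential does not vanish on $\mathcal D_{\mathcal U}$. The affine function $u\mapsto Z_ux_i$ vanishes on that facet. After a change of sign, it is therefore a positive multiple of $\ell_i(u)$ at each nearby point. Thus a Lipschitz curve $(t,y(t))$ is a trajectory exactly when $\phi$ is constant and every $x_i$ is nondecreasing along it.

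The linear parts of the $\ell_i$ have no common kernel, so $(t,\phi,x)$ is an immersion. On a small closed ball, and for large $M$, the map

$$
(t,y)\mapsto\frac1M\big(\phi,\ -\phi,\ x,\ Mt-\mathbf 1'x\big)
$$

is therefore a bi-Lipschitz subanalytic embedding. It identifies the trajectories in the ball with the paths in its image.

Optimal trajectories exist, because $\mathcal U$ is compact and convex, $S$ is compact, and $f$ is lower semicontinuous. Cover $S$ by the interiors of finitely many such balls. Speeds and times are bounded on $S$. So an optimal trajectory can be cut into a bounded number of pieces, each lying in one ball. Apply Theorem 1 to each piece. The control is a subanalytic function of $(t,y,\dot y)$, and (a) follows.

*Proof of* (b). We embed a problem of Fuller's type.

*Step 1: a double integrator.* There are a point $q$, a control $\bar u$ in the relative interior of $\Phi$, and a direction $e$ of $\Phi$ such that
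$$[Z_{\bar u},Y_e](q)\notin\mathcal D_\Phi(q).$$
Otherwise, taking differences would put all the brackets $[Y_{e'},Y_e]$ in $\mathcal D_\Phi$ as well, and $\mathcal D_\Phi$ would be involutive. The displayed condition is open in $(\bar u,e)$. So we may assume that the line $\bar u+\mathbb Re$ leaves $\Phi$ through the relative interiors of two facets of $\Phi$. Translate time so that $t=0$ at $q$.

Choose an affine subspace $\mathcal N$ through $q$ such that

$$
T_q\mathcal N+\mathcal D_\Phi(q)=\mathbb R^{n+1},\qquad T_q\mathcal N\cap\mathcal D_\Phi(q)=\operatorname{span}\{Z_{\bar u}(q),Y_e(q)\}.
$$

Near $q$, the intersection $T\mathcal N\cap\mathcal D_\Phi$ is spanned by analytic fields $Z,Y$ with $Zt=1$ and $Yt=0$, which agree with $Z_{\bar u},Y_e$ at $q$. The bracket of two sections of a distribution, taken modulo the distribution, depends only on their values at the point. Hence $Z$, $Y$, and $[Y,Z]$ are independent at $q$.

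Straighten $Y$, and choose an analytic function $h$ with
$$Yh=0,\qquad h(q)=Zh(q)=0,\qquad [Y,Z]h(q)\ne0.$$
Subtracting a multiple of $t^2$, we may also assume that $Z^2h(q)=0$. Put $v=Zh$, so that $Yv\ne0$ near $q$. Complete $(t,h,v)$ to coordinates $(t,h,v,z)$ on $\mathcal N$ with $Yz=0$. The trajectories in $\mathcal N$ with controls in $\Phi$ are then the solutions of

$$
\dot h=v,\qquad \dot v=\alpha+\beta\omega,\qquad \dot z=\Gamma,\qquad |\omega|\le1. \tag{11}
$$

Here $\alpha,\beta,\Gamma$ are analytic functions of $(t,h,v,z)$, by our choice of the line. Since $\bar u$ is interior and $Zv(q)=0$, we have $|\alpha|<\beta$ near $q$.

*Step 2: forcing the control into the face.* Let $\ell$ be affine, nonnegative on $\mathcal U$, and zero on $\mathcal U$ exactly at the points of $\Phi$. If $u\in\mathcal U$ and $Z_u$ is tangent to $\mathcal N$, then

$$
Z_u=(\text{a velocity of (11)})+R,\qquad \|R\|\le C\ell(u). \tag{12}
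$$

Indeed, $u$ is within $C\ell(u)$ of $\Phi$. By transversality, $Z_u$ is then within $C\ell(u)$ of the line $Z+\mathbb RY$. This line passes through the relative interior of $\{Z_{u'}:u'\in\Phi\}$, uniformly near $q$. So $Z_u$ is within $C\ell(u)$ of their intersection.

Choose a continuous covector field $\pi$ with $\pi(Z_u)=\ell(u)$ for all $u$. Since $\pi(Y)=0$, there is a function $\Psi$, linear in $(t,h,z)$, with $d\Psi=\pi$ on $T_q\mathcal N$. In (12) we have $\pi(R)=\ell(u)$. Hence, near $q$,

$$
Z_u\Psi-Z\Psi=d\Psi(R)\ge\ell(u)/2,
$$

and the left side vanishes when $u\in\Phi$.

Let $S$ be a small closed ball about $q$ in $\mathcal N$. Choose $T$ so that trajectories in $\mathcal N$ starting close to $q$ remain in the relative interior of $S$ during $[0,T]$. From such an initial point, and with the final state free, minimize

$$
\int_0^Th^2\,dt+M\int_0^T\Big(\frac{d\Psi}{dt}-Z\Psi\Big)dt. \tag{13}
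$$

Given a trajectory, solve (11) with the control $\omega(t)$ supplied by (12). By Gronwall's inequality, the first term of (13) changes by at most $C\int\ell(u)$. The second falls by at least $\frac M2\int\ell(u)$. For large $M$, every minimizer of (13) therefore solves (11) and minimizes $\int h^2$ among its solutions.

Put $f=h^2-MZ\Psi$, and fix the final point of one minimizer of (13). Every optimal trajectory for $f$ with these endpoints is then a minimizer of (13).

*Step 3: arrival in finite time.* Along such a minimizer, put
$$\rho=|v|+|h|^{1/2},\qquad W(t)=\int_t^Th^2\,ds.$$
We always have $|\dot v|\le C$, and every value of $\dot v$ in an interval $[-c,c]$ is available. Steering to $h=v=0$ and staying there shows that $W(t)\le C\rho(t)^5$. Scaling and compactness give

$$
\int_t^{t+\rho(t)}h^2\,ds\ge c\rho(t)^5\qquad\text{if }t+\rho(t)\le T.
$$

Along the sequence $t_{k+1}=t_k+\rho(t_k)$, the function $W$ therefore decreases geometrically. It follows that $\rho(t_k)\le C\theta^k\rho(t_0)$ for a constant $\theta<1$. Since also $\rho(t_{k+1})\le C\rho(t_k)$, induction shows that the sequence stays below $T$ when $\rho(t_0)$ is small compared with $T-t_0$. Thus $h$ vanishes from time $t_0+C\rho(t_0)$ on.

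Choose the initial point with $\rho(0)$ small and positive. The first zero $t_*$ of $W$ then lies in $(0,T)$, and

$$
t_*-t\le C\rho(t)\qquad\text{for }t<t_*\text{ close to }t_*. \tag{14}
$$

*Step 4: the junction.* We use the classical parity argument for singular arcs [10]. Suppose that the control has a left limit at $t_*$. With $s=t_*-t$, we then have $\ddot h\to2k$ and $h=ks^2+o(s^2)$ for some $k$. By (14), $k\ne0$.

Apply the maximum principle to (11), with the Hamiltonian
$$h^2+p_hv+p_v(\alpha+\beta\omega)+p_z'\Gamma$$
to be minimized and with $p(T)=0$. The costate vanishes on $[t_*,T]$. Before $t_*$, it satisfies

$$
\frac{dp_h}{ds}=2h+O(P),\qquad \frac{dp_v}{ds}=p_h+O(P),\qquad \frac{dp_z}{ds}=O(P),
$$

where $P=|p_v|+\|p_z\|$. Gronwall's inequality gives $p=O(s^3)$, and then $P=O(s^4)$. Consequently
$$p_h=\tfrac23ks^3+o(s^3),\qquad p_v=\tfrac16ks^4+o(s^4).$$
So $\omega=-\operatorname{sgn}k$ just before $t_*$. Since $|\alpha|<\beta$, the sign of $\ddot h$ is opposite to that of $k$. This contradicts $\ddot h\to2k$. □

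For linear systems, the criterion takes a simple form.

COROLLARY 3. *Consider $\dot y=Ay+Bu$, $u\in\mathcal U$, with constant matrices and $B$ of full column rank. The conclusion of Theorem 3(a) holds if $Be$ is an eigenvector of $A$ for every edge direction $e$ of $\mathcal U$. Otherwise, the conclusion of Theorem 3(b) holds.*

*Proof.* We have $[Z_u,Y_e]=-ABe$ and $[Y_e,Y_{e'}]=0$. Thus $\mathcal D_\Phi$ is involutive exactly when the image under $B$ of the direction space of $\Phi$ is invariant under $A$. That direction space is spanned by the edges of $\Phi$. □
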